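\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{A sharp triangle bound for approximating the inverse of a symmetric
diagonally dominant matrix with positive elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T=(t_{i,j})$ be a symmetric diagonally dominant matrix of order
$n\ge 3$ with positive elements, and let $S$ be the approximate inverse of
Yan and Xu, with $s_{i,j}=\delta_{i,j}/t_{i,i}-1/\sum_{k\ne l}t_{k,l}$.
We prove that no element of $T^{-1}-S$ exceeds
$(3n-4)\Gamma/[2n(n-1)(n-2)]$ in absolute value, where $\Gamma$ is the
largest ratio $t_{i,j}/(t_{i,k}t_{k,j})$ over distinct $i,j,k$. The bound is
attained exactly when $T$ is balanced and has equal off-diagonal elements.
It determines the exact worst-case error for the Fisher information matrix
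of the $\beta$-model with parameters in $[-L,L]$. This error has order
$e^{2L}/n^2$, whereas the estimate of Yan and Xu is $O(e^{6L}/n^2)$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Inference in a random graph model with one parameter per vertex requires
the inverse of a large matrix that has no closed form, and it usually
proceeds through a simple approximation with a uniform error bound; see
\cite{YanLi,YanXuCLT,YanZhaoQin}. The matrices treated here are the
$n\times n$ matrices $T=(t_{i,j})$, $n\ge3$, such that
\begin{equation}\label{class}
t_{i,j}=t_{j,i}>0 \quad\mbox{and}\quad
\Delta_i:=t_{i,i}-\sum_{j\ne i}t_{i,j}\ge0,\qquad i,j=1,\dots,n.
\end{equation}
We call $T$ balanced if every $\Delta_i$ is zero. Write $m$ and $M$ for the
smallest and largest off-diagonal elements of $T$, write $D$ for its diagonal
part, and let $\|\cdot\|$ be the largest absolute value of an element of a
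matrix.

Simons and Yao \cite{SimonsYao} found an approximate inverse for matrices
with negative off-diagonal elements. For balanced $T$, Yan and Xu
\cite{YanXu} introduced the matrix $S=(s_{i,j})$ given by
\[
s_{i,j}=\frac{\delta_{i,j}}{t_{i,i}}-\frac1{t_{..}},
\qquad t_{..}=\sum_{k\ne l}t_{k,l},
\]
with $\delta_{i,j}$ the Kronecker symbol. Their main theorem is the estimate
\begin{equation}\label{YX}
\|T^{-1}-S\|\le\frac{M[nM+(n-2)m]}{2m^3(n-2)(n-1)^2}+\frac1{2m(n-1)^2},
\end{equation}
of order $M^2/(m^3n^2)$. The approximation $D^{-1}$ was studied later in
\cite{Yan19,YanZhaoQin}. The bound in \cite{Yan19} allows $\Delta_i>0$,
restricts $M/m$, and has the same order. A better order can be extracted from
Hillar, Lin and Wibisono \cite[Theorem 1.1]{HLW}, who showed under
\eqref{class} that the absolute row sums of $T^{-1}$ are at most
$(3n-4)/[2m(n-1)(n-2)]$. Since $T^{-1}-D^{-1}=-T^{-1}(T-D)D^{-1}$, their
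theorem gives
\begin{equation}\label{HLW}
\|T^{-1}-D^{-1}\|\le\frac{3n-4}{2m(n-1)(n-2)}\cdot\frac{M}{M+(n-2)m}.
\end{equation}
We therefore regard the order $M/(m^2n^2)$ as known.

These estimates see only the two extreme elements of $T$, wherever they are
placed. We replace them by the single quantity
\[
\Gamma=\max\Big\{\frac{t_{i,j}}{t_{i,k}\,t_{k,j}}:\ i,j,k\mbox{ distinct}\Big\},
\]
the least $c>0$ for which the numbers $\log(c\,t_{i,j})$, $i\ne j$, satisfy
the triangle inequality. It never exceeds $M/m^2$, and it can equal $1/m$
however large $M$ is. In the next section we bound $\|T^{-1}-S\|$ by a
multiple of $\Gamma$, with the best constant for every $n\ge3$. From this we
obtain the exact worst-case error in the $\beta$-model \cite{CDS} with
parameters in $[-L,L]$. Its order is $e^{2L}/n^2$, while \eqref{YX} gives
$O(e^{6L}/n^2)$ \cite[Proposition 1]{YanXuCLT} and \eqref{HLW} gives
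$O(e^{4L}/n^2)$.

\section{A sharp bound on the approximation error}

The ratios $t_{i,j}/(t_{i,k}t_{k,j})$ and $t_{i,k}/(t_{i,j}t_{j,k})$ have
product $1/t_{j,k}^2$. This gives the first of the inequalities
\begin{equation}\label{range}
1/m\le\Gamma\le M/m^2,
\end{equation}
and the second is immediate. Put
\[
c_n=\frac{3n-4}{2n(n-1)(n-2)}=\frac1{2(n-1)(n-2)}+\frac1{n(n-1)}.
\]

\begin{theorem}\label{main}
If $n\ge3$ and $T$ satisfies \eqref{class}, then
\begin{equation}\label{sharp}
\|T^{-1}-S\|\le c_n\Gamma,
\end{equation}
with equality if and only if $T$ is balanced and $m=M$. Moreover,
\begin{equation}\label{second}
\|T^{-1}-D^{-1}\|<\frac{4\Gamma}{3(n-2)(n-2+2m\Gamma)}.
\end{equation}
\end{theorem}

The proof uses three familiar devices. Examining an extreme element of a row
or column goes back to \cite{SimonsYao,YanXu}. The comparison with the matrix
$T_0$ below is used in \cite{HLW}. Bounding a quadratic form of the inverse by
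a trial flow is Thomson's principle \cite{DoyleSnell}, which was applied in
\cite{Luxburg} to compare effective resistances with reciprocal degrees.

\begin{proof}
Let $N=n-2$ and $K=n-1$. Let $J$ be the matrix of ones and $T_0=NI+J$, so that
$T_0^{-1}=N^{-1}[I-J/(2K)]$. For $z\in\mathbb R^n$,
\begin{equation}\label{form}
z^\top Tz=\sum_{k<l}t_{k,l}(z_k+z_l)^2+\sum_k\Delta_kz_k^2,
\qquad z^\top T_0z=\sum_{k<l}(z_k+z_l)^2.
\end{equation}
In particular $z^\top Tz\ge mN\sum_kz_k^2$, and $T$ is positive definite.

Multiplying $T$ by a positive constant divides both sides of \eqref{sharp}
and \eqref{second} by that constant. We may thus assume $\Gamma=1$. Then
\begin{equation}\label{normal}
m\ge1,\qquad t_{k,l}\ge t_{1,k}/t_{1,l}\quad\mbox{for distinct }k,l\ge2.
\end{equation}

\medskip\noindent\emph{Step 1: reduction.}
Set $A=T-D$, $G=(g_{i,j})=T^{-1}-D^{-1}$ and
$F=(f_{i,j})=T^{-1}-S=G+J/t_{..}$. We compute $GTG$ in two ways, first by
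expanding it and then from $G=-T^{-1}AD^{-1}=-D^{-1}AT^{-1}$. The result is
\begin{equation}\label{identity}
GTG=G+D^{-1}AD^{-1}=D^{-1}AT^{-1}AD^{-1}.
\end{equation}
This matrix is positive semidefinite. Its diagonal agrees with that of $G$,
and its other elements exceed those of $G$. Hence $g_{i,i}\ge0$, $f_{i,i}>0$
and
\[
-\|G\|<f_{i,j}<\max(f_{i,i},f_{j,j})\qquad(i\ne j).
\]
It remains to prove \eqref{second}, to show that $\|G\|<c_n$, and to show that
$f_{i,i}\le c_n$ with equality exactly when $T=T_0$. As the indices may be
permuted, we work with the first column.

\medskip\noindent\emph{Step 2: the bound on $G$.}
Let $x$ be the first column of $T^{-1}$ and let $y=\max_{k\ge2}|x_k|$. We have
$x_1>0$ and
\begin{equation}\label{rowk}
\Delta_kx_k+\sum_{l\ne k}t_{k,l}(x_k+x_l)=0,\qquad k\ge2.
\end{equation}
If $x_k=y$ for some $k\ge2$, then all terms in \eqref{rowk} are nonnegative
and the term $l=1$ is positive, which is impossible. So $y>0$, and after
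relabelling $x_2=-y$. Taking $k=2$ in \eqref{rowk}, dividing by $t_{1,2}$ and
using \eqref{normal}, we get
\[
x_1-y\ge\sum_{l\ge3}\frac{t_{2,l}}{t_{1,2}}(y-x_l)
\ge\sum_{l\ge3}\frac{y-x_l}{t_{1,l}}.
\]
Put $u=g_{1,1}=x_1-1/t_{1,1}$ and $v=y-u$. The equation $(Tx)_1=1$ says that
$\sum_{l\ge2}t_{1,l}x_l=-t_{1,1}u$. Since $y+x_2=0$, we arrive at the pair of
inequalities
\begin{equation}\label{pair}
\sum_{l\ge3}\frac{y-x_l}{t_{1,l}}\le\frac1{t_{1,1}}-v,
\qquad
\sum_{l\ge3}t_{1,l}(y+x_l)\le t_{1,1}v.
\end{equation}
The second one shows that $v\ge0$. Thus $0\le u\le y$, and $y$ is the largest
absolute value in the first column $\xi=(u,-y,x_3,\dots,x_n)^\top$ of $G$.

Let $\sigma=\sum_{l\ge3}(1-x_l^2/y^2)^{1/2}\in[0,N]$. When the Cauchy--Schwarz
inequality is applied to the two sums in \eqref{pair}, the weights $t_{1,l}$
cancel and we obtain $\sigma^2y^2\le v-t_{1,1}v^2$. Therefore
\begin{equation}\label{vlower}
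v\ge\sigma^2y^2+mKv^2.
\end{equation}
Next, $u=\xi^\top T\xi$ by \eqref{identity}. Also
$\sum_{l\ge3}x_l^2\ge(N-\sigma)y^2$, because $s\ge1-\sqrt{1-s}$ on $[0,1]$.
Hence
\begin{equation}\label{ulower}
u\ge mN\big[u^2+y^2+(N-\sigma)y^2\big].
\end{equation}
We add \eqref{vlower} and \eqref{ulower}. Using $u+v=y$, $m\ge1$ and
\[
\sigma^2+N(N-\sigma)\ge\frac34N^2,\qquad
Nu^2+Kv^2\ge\frac{NK}{N+K}\,y^2,
\]
we find
\begin{equation}\label{ybound}
\frac1y\ge\frac34N^2+mN\Big(1+\frac K{N+K}\Big)>\frac34N(N+2m).
\end{equation}
This proves \eqref{second}. If $N\ge2$, then
\[
\frac34N(N+2)\ge\frac{2N(N+1)(N+2)}{3N+2}=\frac1{c_n}.
\]
If $N=1$, the first inequality in \eqref{ybound} gives
$1/y\ge29/12>12/5=1/c_3$. So $\|G\|<c_n$ for all $n\ge3$.

\medskip\noindent\emph{Step 3: measuring the unevenness of the first row.}
We turn to $f_{1,1}=g_{1,1}+1/t_{..}$. An uneven first row can make $g_{1,1}$
larger than it is for $T_0$, but by \eqref{normal} it also makes $1/t_{..}$
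smaller. We shall show that the second effect outweighs the first.

Let $d=\sum_{k\ge2}t_{1,k}$, and define $p\in\mathbb R^n$ by $p_1=0$ and
$p_k=t_{1,k}/d$ for $k\ge2$. By \eqref{identity},
\begin{equation}\label{var}
g_{1,1}=\frac{d^2}{t_{1,1}^2}\,p^\top T^{-1}p\le p^\top T^{-1}p
=\max_z\,(2p^\top z-z^\top Tz).
\end{equation}
Put $q_k=p_k$ for $k\ge2$, $q_1=\min_{k\ge2}p_k$, and
$b_{k,l}=\min(q_k,q_l)$. Then
\begin{equation}\label{excess}
t_{k,l}-1\ge|q_k-q_l|/b_{k,l}\qquad\mbox{for all }k\ne l.
\end{equation}
For $k,l\ge2$ this follows from \eqref{normal}. For $l=1$ it holds because
$1\le q_k/q_1=t_{1,k}/\min_{j\ge2}t_{1,j}\le t_{1,k}$.

For $1\le l\le n$ let $\nu_l=\sum_k\max(q_k-q_l,0)$, and set
\[
w=\nu_1=1-Kq_1,\quad
\mu=\frac1K\sum_{l\ge2}\nu_l,\quad
Q=\frac1K\sum_{l\ge2}\nu_l^2,\quad
P=\sum_{l\ge2}p_l\nu_l.
\]
The numbers $\nu_2,\dots,\nu_n$ lie in $[0,w]$, and both endpoints occur among
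them. Consequently
\begin{equation}\label{easy}
w\le\min(1,K\mu),\qquad Q\le\mu\le N/K.
\end{equation}
We need one more relation. The symmetric $K\times K$ array
$(b_{k,l})_{k,l\ge2}$ has row sums $1-\nu_l$. Summing
$p_kp_l=b_{k,l}^2+b_{k,l}|p_k-p_l|$ over $k,l\ge2$ shows that the squares of
its elements add up to $1-2P$. Centring its rows and columns gives
\begin{align*}
0&\le\sum_{k,l\ge2}\Big(b_{k,l}-\frac{1-\nu_k}K-\frac{1-\nu_l}K
+\frac{1-\mu}K\Big)^2\\
&=1-2P-2(1-2\mu+Q)+(1-\mu)^2,
\end{align*}
that is,
\begin{equation}\label{PQ}
P+Q\le\mu+\mu^2/2.
\end{equation}

\medskip\noindent\emph{Step 4: the bound on $g_{1,1}$.}
We use the trial flow $|q_k-q_l|/n$. Explicitly, \eqref{excess} and the
inequality $s^2/b\ge2s/n-b/n^2$, valid for $b>0$, give
\[
(t_{k,l}-1)(z_k+z_l)^2\ge
|q_k-q_l|\Big[\frac2n(z_k+z_l)-\frac{b_{k,l}}{n^2}\Big].
\]
We sum over $k<l$ with the help of the identities
\[
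\sum_l|q_k-q_l|=nq_k-1-q_1+2\nu_k,\qquad
\sum_{k<l}|q_k-q_l|\,b_{k,l}=P+q_1w.
\]
In view of \eqref{form}, the outcome is
\[
2p^\top z-z^\top Tz\le2\rho^\top z-z^\top T_0z+\frac{P+q_1w}{n^2},
\]
where $\rho_k=p_k-q_k+(1+q_1-2\nu_k)/n$. Maximizing over $z$ yields
\begin{equation}\label{thomson}
p^\top T^{-1}p\le\rho^\top T_0^{-1}\rho+\frac{P+q_1w}{n^2}.
\end{equation}
Since $q_1=(1-w)/K$, we have $\rho=\pi-\eta/n$, where
\[
\pi_1=0,\quad\eta_1=w,\qquad
\pi_k=\frac1K,\quad\eta_k=2\nu_k+\frac wK\quad(k\ge2).
\]
These vectors satisfy $\sum_k\eta_k=2(w+K\mu)$, $\pi^\top\eta=2\mu+w/K$ and
$\eta^\top\eta=w^2+4KQ+4w\mu+w^2/K$. The formula for $T_0^{-1}$ then gives
\begin{gather*}
\pi^\top T_0^{-1}\pi=\frac1{2NK},\qquad
\pi^\top T_0^{-1}\eta=\frac\mu N,\\
\eta^\top T_0^{-1}\eta=\frac{w^2}K+\frac KN(4Q-2\mu^2).
\end{gather*}
On substitution in \eqref{thomson} the terms in $w^2$ cancel, leaving
\begin{equation}\label{g11}
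g_{1,1}\le p^\top T^{-1}p\le\frac1{2NK}+\frac K{n^2N}\,Y,
\end{equation}
where
\[
Y=4Q+\frac NKP-2\mu-2\mu^2+Z,\qquad Z=\frac{Nw}{K^2}-\frac{2\mu}K.
\]

\medskip\noindent\emph{Step 5: the bound on $f_{1,1}$ when $\mu>0$.}
Here $P>0$. Summing \eqref{excess} gives
$t_{..}-nK\ge2\sum_{l=1}^n\nu_l/q_l$. In this sum the term $l=1$ is a largest
one, and at most $N$ of the other terms are nonzero. By this and the
Cauchy--Schwarz inequality,
\[
t_{..}-nK\ge\frac{2K}N\sum_{l\ge2}\frac{\nu_l}{p_l}
\ge\frac{2K^3\mu^2}{NP}.
\]
With $\kappa=K^2/(nN)=K^2/(K^2-1)$, this reads
$t_{..}\ge nK(1+2\kappa\mu^2/P)$, or
\[
\frac1{t_{..}}\le\frac1{nK}-\frac K{n^2N}\cdot\frac{2\mu^2}{P+2\kappa\mu^2}.
\]
Adding \eqref{g11}, we see that $f_{1,1}<c_n$ provided that
\begin{equation}\label{goal}
\frac{YP}{\mu^2}+2\kappa Y<2.
\end{equation}
From \eqref{PQ} we have $4Q+P\le4\mu+2\mu^2-3P$. From \eqref{PQ} and $Q\le\mu$
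we have $4Q+P\le4\mu+\mu^2/2$. Hence
\begin{equation}\label{Ybounds}
Y\le2\mu-3P+Z,\qquad Y\le2\mu-\frac32\mu^2+Z.
\end{equation}
The two bounds on $w$ in \eqref{easy} give
\begin{equation}\label{Zbounds}
Z\le\Big(1-\frac3K\Big)\mu,\qquad
Z\le\frac{1-2\mu}K-\frac1{K^2}\le\Big(\frac12-\mu\Big)^2.
\end{equation}
We verify \eqref{goal} separately for small and large $\mu$.

\smallskip\noindent Case I: $0<\mu\le1/2$.
The first inequalities in \eqref{Ybounds} and \eqref{Zbounds} show that
\[
YP\le3\Big[\Big(1-\frac1K\Big)\mu-P\Big]P
\le\frac34\Big(1-\frac1K\Big)^2\mu^2.
\]
The second ones show that $Y\le1/4+\mu-\mu^2/2\le5/8$. So the left side of
\eqref{goal} is at most
\[
\frac34\Big(1-\frac1K\Big)^2+\frac54\kappa
=2-\frac{3(2K-1)}{4K^2}+\frac5{4(K^2-1)}.
\]
This is less than $2$, because $3(2K-1)(K^2-1)\ge9(K^2-1)>5K^2$ for $K\ge2$.

\smallskip\noindent Case II: $\mu>1/2$.
Now $K\ge3$ by \eqref{easy}, so $\kappa\le9/8$, and $Z<0$ by \eqref{Zbounds}.
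Then \eqref{Ybounds} gives $YP\le(2\mu-3P)P\le\mu^2/3$ and
$Y\le2\mu-3\mu^2/2\le2/3$. The left side of \eqref{goal} is at most
$1/3+3/2<2$.

\medskip\noindent\emph{Step 6: the case $\mu=0$, and equality.}
If $\mu=0$, then $w=P=Q=Y=0$ and $p=\pi$. By \eqref{g11} and $t_{..}\ge nK$,
\[
f_{1,1}\le\frac1{2NK}+\frac1{nK}=c_n.
\]
Suppose that equality holds. Then $t_{..}=nK$, so all off-diagonal elements
equal $1$, and $\pi^\top T^{-1}\pi=\pi^\top T_0^{-1}\pi$. For $z=T^{-1}\pi$ it
follows that
\[
\pi^\top T_0^{-1}\pi=2\pi^\top z-z^\top T_0z-\sum_k\Delta_kz_k^2.
\]
This forces $z=T_0^{-1}\pi$ and $\sum_k\Delta_kz_k^2=0$. The vector
$T_0^{-1}\pi=(-1,1,\dots,1)^\top/(2NK)$ has no zero coordinate, so all
$\Delta_k$ vanish and $T=T_0$. Conversely, if $T=T_0$, then
$g_{1,1}=\pi^\top T_0^{-1}\pi=1/(2NK)$ and $t_{..}=nK$, so $f_{1,1}=c_n$.
\end{proof}

In vertex-parameter models, $t_{i,j}$ is a function of $\beta_i+\beta_j$. When
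that function is log-concave, $\Gamma$ is largest at a constant parameter
vector, which is precisely where \eqref{sharp} is an equality.

\begin{corollary}\label{cor}
Let $n\ge3$ and $a\le b$, and let $\phi$ be positive and log-concave on
$[2a,2b]$. For $\beta\in[a,b]^n$, let $T$ be the balanced matrix with
$t_{i,j}=\phi(\beta_i+\beta_j)$ for $i\ne j$. Then
\[
\max_{\beta\in[a,b]^n}\|T^{-1}-S\|=\frac{c_n}{\min\{\phi(2a),\phi(2b)\}}.
\]
\end{corollary}

\begin{proof}
The function $\psi=-\log\phi$ is convex. The logarithm of
$t_{i,j}/(t_{i,k}t_{k,j})$ is $h(\beta_k)$, where
\[
h(s)=\psi(\beta_i+s)+\psi(\beta_j+s)-\psi(\beta_i+\beta_j).
\]
As $h$ is convex, $h(\beta_k)\le\max\{h(a),h(b)\}$. The increment of $\psi$
over an interval does not decrease when the interval is moved to the right.
Thus
\begin{align*}
\psi(\beta_i+b)-\psi(\beta_i+\beta_j)&\le\psi(2b)-\psi(b+\beta_j),\\
\psi(a+\beta_j)-\psi(2a)&\le\psi(\beta_i+\beta_j)-\psi(\beta_i+a),
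\end{align*}
which means that $h(b)\le\psi(2b)$ and $h(a)\le\psi(2a)$. Hence
$\Gamma\le1/\min\{\phi(2a),\phi(2b)\}$, and \eqref{sharp} gives the upper
bound. By the equality case of Theorem~\ref{main}, it is attained at
$\beta=(a,\dots,a)$ or at $\beta=(b,\dots,b)$.
\end{proof}

\section{Discussion}

The Fisher information matrix of the $\beta$-model is the matrix of
Corollary~\ref{cor} for the log-concave function $\phi(s)=e^s/(1+e^s)^2$.
For all $n\ge3$ and $L\ge0$ we therefore have
\begin{equation}\label{beta}
\max_{\beta\in[-L,L]^n}\|T^{-1}-S\|
=\frac{(3n-4)(e^L+e^{-L})^2}{2n(n-1)(n-2)}.
\end{equation}
This is the best possible form of \cite[Proposition 1]{YanXuCLT}. For Poisson
edge weights, $\phi(s)=e^s$, and the error is at most
$c_n\exp(-2\min_i\beta_i)$ regardless of how large the other parameters are.

Theorem~\ref{main} improves \eqref{YX} and \eqref{HLW} for every matrix to
which they apply. With $r=M/m$, the right side of \eqref{YX} equals
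\[
\frac{(3n-4)r+(r-1)(nr-n+2)}{2m(n-2)(n-1)^2},
\]
which is greater than $c_nM/m^2\ge c_n\Gamma$. The right side of
\eqref{second} increases with $\Gamma$. By \eqref{range}, its ratio to the
right side of \eqref{HLW} is therefore at most
\[
\frac{8(n-1)}{3(3n-4)}\cdot\frac{(n-2)m+M}{(n-2)m+2M}
\le\frac{8(n-1)^2}{3n(3n-4)}<\frac89.
\]
Adding $1/t_{..}$ turns either of these two bounds into a bound on
$\|T^{-1}-S\|$.

Two examples with the same $m$ and $M$ show what is gained by using $\Gamma$.
In the first, $n\ge4$ is even and the indices are split into two halves. Let
$T$ be balanced, with off-diagonal elements $m$ inside each half and $M$
between the halves. Then $\Gamma=1/m$. If $z$ equals $1$ on one half and $-1$
on the other, then \eqref{var} and the Cauchy--Schwarz inequality give
\[
\|T^{-1}-S\|\ge p^\top T^{-1}p\ge\frac{(p^\top z)^2}{z^\top Tz}
=\Big[\frac{nM-(n-2)m}{nM+(n-2)m}\Big]^2\frac{\Gamma}{n(n-2)}.
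\]
As $M\to\infty$, the last expression tends to a limit larger than
$\frac23c_n\Gamma$. So \eqref{sharp} is then accurate within a factor $3/2$,
whereas \eqref{YX} tends to infinity and \eqref{HLW} tends to $nc_n\Gamma$.

In the second example, $T$ is balanced, $t_{1,2}=t_{2,1}=M$, and all other
off-diagonal elements equal $m$. Here $\Gamma=M/m^2$. Applying $T$ to the
vectors $(1,-1,0,\dots,0)^\top$ and $(n-2,n-2,-1,\dots,-1)^\top$, one finds
\[
(T^{-1})_{1,2}=\frac12\Big[\frac1{2M+(n-3)m}-\frac1{(n-2)m}\Big].
\]
Hence $-n^2f_{1,2}\to(2M-3m)/(2m^2)$ as $n\to\infty$ with $m$ and $M$ fixed.
Now take $M=1/4$ and $m=1/(4\cosh^2L)$. The first example becomes the Fisher
information matrix of the $\beta$-model at $\beta=(L,\dots,L,-L,\dots,-L)$.
The second shows that any bound $B(n,m,M)$ valid for all balanced matrices
satisfies
\[
\liminf_{n\to\infty}n^2B(n,m,M)\ge4\cosh^4L-6\cosh^2L
\]
at these values. By contrast, $n^2$ times \eqref{beta} tends to $6\cosh^2L$.
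Thus no general bound in terms of $n$, $m$ and $M$ alone can give the order
$e^{2L}/n^2$.

We close with an extension to individual elements. Let $\Gamma_i$ be the
maximum of $1/m$ and of the ratios $t_{i,j}/(t_{i,k}t_{k,j})$ with $i$ fixed
and $i,j,k$ distinct. Steps 2--6 use the normalization only through
\eqref{normal}, which already holds when $\Gamma_1=1$. They therefore prove
$|g_{i,j}|<c_n\min(\Gamma_i,\Gamma_j)$ and $f_{i,i}\le c_n\Gamma_i$. By
\eqref{identity}, $F+D^{-1}AD^{-1}$ is positive semidefinite with the same
diagonal as $F$, so $f_{i,j}\le(f_{i,i}f_{j,j})^{1/2}$. Under \eqref{class} we
conclude that
\[
-c_n\min(\Gamma_i,\Gamma_j)<(T^{-1}-S)_{i,j}\le c_n\sqrt{\Gamma_i\Gamma_j}
\qquad\mbox{for all }i,j.
\]

\end{document}
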